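# On the Laws of Conditional Independence in Dempster-Shafer Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the conditional independence relations, in Shenoy's sense, of positive belief functions. On countable frames they are exactly the relations closed under one rule: an independence holds if its defining factorization can be obtained by multiplying powers of the equations of independences already known. The implication problem is therefore decidable. The rule yields the graphoid axioms, but no system of rules with boundedly many premises can replace it. Infinite frames cannot be avoided in such a result: on finite frames the valid implications are not recursively enumerable, for positive belief functions or for all belief functions. Both results rest on a construction by which proper belief functions imitate negative probabilities. The construction also refutes Studený's cyclic rule in Dempster-Shafer theory, so that no entropy with Shannon's properties can characterize independence there.

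## 1 Introduction

Conditional independence permits qualitative reasoning about many variables, provided one knows which independences follow from which. Pearl and Paz [7] proposed the graphoid axioms for this purpose. In probability theory no finite list of axioms suffices [11], and implication is undecidable [5, 6]. The same is true of the corresponding dependencies in relational databases [2, 8].

For the Dempster-Shafer theory (DST), Shenoy [10] defined independence by factorization and proved the graphoid axioms for positive belief functions. Studený [12] compared independence across several calculi and showed that their laws can differ. Kłopotek [4] examined the gap between factorization and graphoidal structure, and asked for which belief functions the graphoid axioms hold. To our knowledge, the full set of laws valid in DST has not been described, nor has its decidability been settled.

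We answer these two questions in Shenoy's positive setting. On countable frames, every law of independence is a consequence of factorization alone. More precisely, a relation is induced by a positive belief function if and only if it passes an explicit linear-algebraic test (Theorem 1). On finite frames, no effective complete system of laws exists (Theorem 4).

Section 2 gives the definitions. Section 3 reviews the positivity conditions of Shenoy and Kłopotek, and Section 4 the factorization criterion of Tanaka et al. Section 5 proves that this criterion is complete. Section 6 treats finite frames, and Section 7 discusses consequences and limits.

## 2 Basic Definitions of DST

Let $V$ be a set of $n$ variables. Each variable $i$ has a nonempty frame $\Xi_i$. "Countable" includes finite. The letters $p,q,r,s$ denote subsets of $V$, and juxtaposition denotes union. We put $\Xi_s=\prod_{i\in s}\Xi_i$ and $\Xi=\Xi_V$, and write $A^{\downarrow s}$ for the projection of $A$ onto $\Xi_s$.

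**Definition 1.** A *belief function* on countable frames is given by the distribution of a random nonempty set $R\subseteq\Xi$, through $Bel(A)=P(R\subseteq A)$. Its mass function is $m(A)=P(R=A)$, and the sets of positive mass are *focal*. Its projection onto $s$ has the *commonality function*
$$Q_s(A)=P(A^{\downarrow s}\subseteq R^{\downarrow s}),$$
where $A$ is a finite nonempty subset of $\Xi_{s'}$ for some $s'\supseteq s$.

All our belief functions are thus proper: their masses are nonnegative. On finite frames this is the usual definition; for infinite frames see [9]. Up to normalization, Dempster's rule multiplies commonality functions. Note that $Q_{s'}\le Q_s$ when $s\subseteq s'$. A quotient with denominator zero is taken to be zero.

**Definition 2.** A *statement* is a triple $(p,q\mid r)$ of disjoint sets with $p,q\neq\emptyset$. It is identified with $(q,p\mid r)$. It *holds* for a belief function if
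$$Q_{pqr}\,Q_r=Q_{pr}\,Q_{qr}.\tag{1}$$
The statements that hold form the *independence relation* of the belief function. A set $\Sigma$ of statements *implies* a statement $t$ in a class of belief functions if every member satisfying $\Sigma$ satisfies $t$.

This agrees with Shenoy's definition by factorization. We include the proof because our frames may be infinite.

**Lemma 1.** The statement $(p,q\mid r)$ holds if and only if $Q_{pqr}(A)=\varphi(A^{\downarrow pr})\,\psi(A^{\downarrow qr})$ for some real functions $\varphi,\psi$.

*Proof.* Given (1), take $\varphi=Q_{pr}$ and $\psi=Q_{qr}/Q_r$.

For the converse, let $B\subseteq\Xi_{pr}$ and $F\subseteq\Xi_q$ be finite and nonempty. For a set function $g$ put
$$S_Fg(B)=\sum_{A\subseteq B\times F,\ A^{\downarrow pr}=B}(-1)^{|A|-|B|}g(A).$$
If $g(A)=1[A\subseteq D]$, the sum factors over the points of $B$. It equals 1 if every $b\in B$ has an extension $(b,y)\in D$ with $y\in F$, and 0 otherwise. Take expectations and let $F$ run through a sequence increasing to $\Xi_q$. This gives
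$$S_FQ_{pqr}\to Q_{pr},\qquad S_FQ_{qr}\to Q_r.\tag{2}$$

On the subsets of a finite set, $\psi$ is a linear combination of indicators $1[A^{\downarrow qr}\subseteq D']$. Hence $S_F\psi(B)$ depends only on $B^{\downarrow r}$. Let $\psi'$ be its limit, or zero where there is no finite limit. Since $S_F(\varphi\psi)=\varphi S_F\psi$, we obtain $Q_{pr}=\varphi\psi'$.

Thus $Q_{pqr}=Q_{pr}\gamma$, where $\gamma=\psi/\psi'$ depends only on $A^{\downarrow qr}$. Applying (2) with $p$ and $q$ exchanged gives $Q_{qr}=Q_r\gamma$, and (1) follows. ∎

## 3 Shenoy's and Kłopotek's Conditions of Positivity

Call a belief function *positive* if $Q_V(A)>0$ for every finite nonempty $A$. On finite frames this means $m(\Xi)>0$, which is Shenoy's condition for the intersection axiom.

Kłopotek [4] observed that this condition excludes even strictly positive probability distributions. He proposed the weaker condition of *diversity*, namely $Q_V(A)>0$ for all singletons $A$, and stated that it suffices for intersection. It does not suffice.

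Take three binary variables $x,y,z$. Give mass $1/4$ to each of the four pairs of opposite vertices of $\{0,1\}^3$. This belief function is diverse, and its one-variable commonalities equal 1. Moreover:

- $Q_{xy}(A)=1/2$ if $x+y$ is constant modulo 2 on $A$, and is zero otherwise. The other pairs behave in the same way.
- $Q_{xyz}(A)=1/4$ if both $x+y$ and $y+z$ are constant modulo 2 on $A$, and is zero otherwise.

Hence $(x,z\mid y)$ and $(y,z\mid x)$ hold. But $(xy,z\mid\emptyset)$ fails at every singleton.

The following condition achieves what diversity was meant to achieve.

**Definition 3.** A belief function is *unconstrained* if $Q_V(A)>0$ whenever $Q_i(A)>0$ for all $i\in V$.

Positive belief functions are unconstrained. So are strictly positive probability distributions, regarded as belief functions with singleton focal sets.

## 4 The Factorization Criterion of Tanaka et al.

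Tanaka, Studený, Takemura and Sei [13] gave a linear-algebraic sufficient condition for implication among strictly positive probability distributions. One takes logarithms of the assumed identities and tries to combine them into the desired factorization. We use their idea in dual form.

For $h:2^V\to\mathbb R$ and $t=(p,q\mid r)$ put
$$\Delta_th=h(pqr)+h(r)-h(pr)-h(qr).$$
Let $H(\Sigma)$ be the space of all $h$ with $\Delta_th=0$ for every $t\in\Sigma$.

**Definition 4.** A *witness* against $(p,q\mid r)$ is a function $h\in H(\Sigma)$ that vanishes on all sets disjoint from $p$ and on all sets disjoint from $q$, and has $h(pqr)\ne0$. The *factorization rule* adds to $\Sigma$ any statement without a witness. The set $\Sigma$ is *closed* if the rule adds nothing new.

Enlarging $\Sigma$ can only remove witnesses. Iterating the rule therefore produces the least closed superset $\operatorname{cl}(\Sigma)$. By linear duality, $(p,q\mid r)$ has no witness exactly when there are numbers $d_s$ such that
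$$h(pqr)=\sum_{s\cap p=\emptyset\ \text{or}\ s\cap q=\emptyset}d_s\,h(s)\qquad\text{for all }h\in H(\Sigma).\tag{3}$$

**Lemma 2.** Every closed set satisfies the graphoid axioms.

*Proof.* Symmetry is built into our notation. In each of the following, let $h\in H(\Sigma)$ vanish on the sets prescribed for a witness against the conclusion.

(a) Weak union: $(p,qs\mid r)$ gives $(p,q\mid rs)$, because $h(pqrs)=h(pr)+h(qrs)-h(r)=0$.

(b) The statements $(p,q\mid rs)$ and $(p,s\mid rq)$ give $(p,q\mid r)$. The first yields $h(pqrs)=0$, and the second yields $h(pqr)=h(pqrs)$.

(c) Contraction: $(p,q\mid r)$ and $(p,s\mid rq)$ give $(p,qs\mid r)$, because $h(pqrs)=h(pqr)=h(pr)=0$.

Decomposition follows from (a) and (b). Intersection follows from (b) and (c). ∎

**Lemma 3.** The independence relation $\Sigma$ of an unconstrained belief function is closed.

*Proof.* Suppose (3) holds. For each $i\notin pqr$ fix a value $\xi_i$ with $Q_i(\{\xi_i\})>0$. For finite nonempty $B\subseteq\Xi_{pqr}$ put $A=B\times\{\xi\}$.

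If $Q_{pr}(B)$ and $Q_{qr}(B)$ are positive, then so are all $Q_i(A)$, and hence all $Q_s(A)$. The function $s\mapsto\log Q_s(A)$ then lies in $H(\Sigma)$, so
$$Q_{pqr}(B)=\prod_sQ_s(A)^{d_s}.$$
The factors with $s\cap q=\emptyset$ depend only on $B^{\downarrow pr}$. The others depend only on $B^{\downarrow qr}$. Call the two products $\varphi$ and $\psi$, and set them to zero where $Q_{pr}$ and $Q_{qr}$ vanish, respectively. Then $Q_{pqr}=\varphi\psi$ everywhere, and Lemma 1 applies. ∎

## 5 Main Result

We now realize every closed set by a belief function. The equations (1) are multiplicative, while projection is additive, and the construction must respect both. We first show that a proper mass function can have an arbitrary total within a cone even when its commonalities are severely restricted.

### 5.1 Imitating negative weights

Let $C$ be an open convex cone in a finite-dimensional real vector space. Let $X\subseteq C$ be nonempty and closed under multiplication by positive numbers.

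**Definition 5.** An *$X$-system* consists of a finite set $\Theta$, a nonempty family $\mathcal F$ of nonempty subsets of $\Theta$, and *masses* $\mu(B)\in C$ for $B\in\mathcal F$. We require that:

- the intersection of two members of $\mathcal F$ is a member or is empty;
- for each $A\in\mathcal F$, the *commonality* $\nu(A)=\sum_{B\in\mathcal F,\,B\supseteq A}\mu(B)$ lies in $X$.

The *total* of the system is $\sum_B\mu(B)$.

**Lemma 4.** Every vector in $C\cap\operatorname{span}X$ is the total of an $X$-system.

*Proof.* We may assume that $X$ spans the space. Let $D$ be the set of totals. One-point systems show that $X\subseteq D$. Scaling and disjoint unions show that $D$ is a convex cone. We claim that
$$x\in X,\quad d\in D,\quad x-d\in C\quad\Longrightarrow\quad x-d\in\overline D.\tag{4}$$

Take a system $(\Theta,\mathcal F,\mu)$ with total $d$. Put $\mu(\emptyset)=x-d$, so that $\nu(\emptyset)=x$. For $k\ge2$, a *subcube with directions $B$* of $\{1,\dots,k\}^\Theta$ is a set obtained by fixing the coordinates outside $B$. Form a new system from all subcubes with directions $B\in\mathcal F\cup\{\emptyset\}$, giving each such subcube the mass $\mu(B)$.

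Subcubes with directions $B$ and $B'$ are disjoint or meet in a subcube with directions $B\cap B'$. A subcube with directions $A$ lies in exactly one subcube with directions $B$ if $B\supseteq A$, and in none otherwise. Its commonality is therefore $\nu(A)\in X$. So this is an $X$-system. Its total, divided by $k^{|\Theta|}$, is
$$x-d+\sum_{B\in\mathcal F}k^{-|B|}\mu(B).$$
Letting $k\to\infty$ proves (4).

Fix $x\in X$ and a basis consisting of vectors $y\in X$. For small $\varepsilon>0$, all the vectors $x+\varepsilon y$ lie in $D$, and all the vectors $x-\varepsilon y$ lie in $\overline D$ by (4). Thus $x$ is interior to $\overline D$. A convex set in finite dimension has the same interior as its closure, so $x$ is interior to $D$.

Now let $u\in C$. For small $\varepsilon>0$ we have $d=x-\varepsilon u\in D$, and (4) gives $u\in\overline D$. Hence the open set $C$ lies in the interior of $\overline D$, and therefore in $D$. ∎

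We also need an operation called *capping*. Suppose the whole underlying set is not a member of the family. Adjoin it with commonality $\varepsilon x$, where $x\in X$, and keep the commonalities of all other members. Its mass is then $\varepsilon x$. By Möbius inversion, each other mass changes by a fixed integer multiple of $\varepsilon x$. For small $\varepsilon>0$ all masses stay in $C$.

### 5.2 Extending the frames

Fix a closed set $\Sigma$. Our focal sets will be boxes $\prod_iR_i$. During the construction we allow some $R_i$ to be empty, and we drive the probability of this to zero.

**Definition 6.** A *stage* consists of:

- finite nonempty frames $\Xi_i$;
- families $\mathcal F_i$ of subsets of $\Xi_i$, closed under intersection and containing $\emptyset$ and $\Xi_i$;
- random sets $(R_i)_{i\in V}$ whose joint distribution has support exactly $\prod_i\mathcal F_i$.

For a tuple $\mathbf A=(A_i)$ put $G(\mathbf A)=P(A_i\subseteq R_i\text{ for all }i)$. Let $\mathbf A^s$ be the tuple obtained by replacing the entries outside $s$ with $\emptyset$. We require that
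$$s\mapsto\log G(\mathbf A^s)\quad\text{lies in }H(\Sigma)\tag{5}$$
for every $\mathbf A\in\prod_i\mathcal F_i$ without empty entries.

**Lemma 5.** Given a stage and a variable $j$, one can enlarge $\Xi_j$ and $\mathcal F_j$ and obtain a new stage with the following properties.

1. No new member of $\mathcal F_j$ is contained in the old frame, and $G$ is unchanged on all old tuples.
2. The probability $P(R_j=\emptyset)$ is at least halved.
3. The $\ell^1$ distance between the two distributions is at most twice the old value of $P(R_j=\emptyset)$.

*Proof.* **Step 1: the cone.** Put $\mathcal G=\prod_{i\neq j}\mathcal F_i$. Let $C\subseteq\mathbb R^{\mathcal G}$ consist of the functions
$$\mathbf A\mapsto\sum_{\mathbf B\in\mathcal G,\ \mathbf B\supseteq\mathbf A}\rho(\mathbf B)$$
with $\rho$ strictly positive, inclusion being entrywise. By Möbius inversion, $C$ is an open convex cone. For $B\in\mathcal F_j$ define $\mu(B)\in C$ by
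$$\mu(B)(\mathbf A)=P(R_j=B\text{ and }A_i\subseteq R_i\text{ for all }i\ne j).$$
Put $\nu(A)=\sum_{B\supseteq A}\mu(B)$ and $u=\nu(\emptyset)$.

Let $X$ be the set of $v\in C$ with the following property: for each $\mathbf A\in\mathcal G$ without empty entries, the function
$$s\mapsto\begin{cases}\log v(\mathbf A^s),&j\in s,\\ \log u(\mathbf A^s),&j\notin s\end{cases}\tag{6}$$
lies in $H(\Sigma)$. The function $1[j\in s]$ lies in $H(\Sigma)$, so $X$ is closed under positive multiples.

Condition (5) says exactly that $\nu(A)\in X$ for all nonempty $A\in\mathcal F_j$. Conversely, take any admissible family for $j$ and any masses in $C$ with sum $u$. They define a stage as soon as the commonalities of the nonempty members lie in $X$.

**Step 2: $u$ lies in the span of $X$.** Fix $x\in X$. For $\mathbf A\in\mathcal G$ let $\operatorname{supp}\mathbf A=\{i:A_i\neq\emptyset\}$. Let $W$ be the linear span of the functions
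$$w_{i,F,h}(\mathbf A)=1[A_i=F]\cdot h(\operatorname{supp}\mathbf A\cup\{j\}).$$
Here $i\ne j$, the set $F\in\mathcal F_i$ is nonempty, and $h\in H(\Sigma)$ vanishes on all sets that omit $i$ or omit $j$.

Multiplying $v$ by $\exp(w_{i,F,h})$ adds $1[A_i=F]\,h(s)$ to the function (6). Since $C$ is open, $xe^w\in X$ for all sufficiently small $w\in W$.

Write $\mathbf A\sim\mathbf B$ if $w(\mathbf A)=w(\mathbf B)$ for all $w\in W$. Let $L$ be the number of equivalence classes. Choose $w\in W$ with distinct values on distinct classes, and so small that $xe^{kw}\in X$ for $0\le k<L$. By the Vandermonde determinant, these vectors span all products of $x$ with a function constant on classes. It remains to show that $u/x$ is constant on classes.

Suppose $\mathbf A\sim\mathbf B$. Put $s=\operatorname{supp}\mathbf A$ and $r=\{i:A_i=B_i\neq\emptyset\}$. For $i\in s\setminus r$ and every $h$ as above,
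$$h(s\cup\{j\})=w_{i,A_i,h}(\mathbf A)=w_{i,A_i,h}(\mathbf B)=0.$$
So $(i,j\mid s\setminus\{i\})$ has no witness. It belongs to $\Sigma$, because $\Sigma$ is closed. Repeated use of intersection (Lemma 2) gives $(s\setminus r,j\mid r)\in\Sigma$, unless $s=r$.

Apply (6) for $x$ to a tuple obtained by filling the empty entries of $\mathbf A$. We obtain
$$\frac{u(\mathbf A)}{x(\mathbf A)}=\frac{u(\mathbf A^r)}{x(\mathbf A^r)},$$
which is also trivially true if $s=r$. The same argument applies to $\mathbf B$, and $\mathbf A^r=\mathbf B^r$. This proves Step 2.

**Step 3: the extension.** By Möbius inversion, $\mu(\emptyset)$ is a linear combination of $u$ and the vectors $\nu(A)$ with $A\ne\emptyset$. So it lies in $C\cap\operatorname{span}X$. By Lemma 4, $\frac23\mu(\emptyset)$ is the total of an $X$-system on a new set $\Theta$.

Add $\Theta$ to $\Xi_j$, add the members of this system to $\mathcal F_j$ with their masses, and replace $\mu(\emptyset)$ by $\frac13\mu(\emptyset)$. All old commonalities, including $\nu(\emptyset)=u$, are unchanged. The distribution moves by $\frac43P(R_j=\emptyset)$ in $\ell^1$.

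Finally cap the enlarged family, keeping the commonalities of all its members, including $\emptyset$. For small $\varepsilon$ the result is a stage with properties 1–3. ∎

### 5.3 The characterization

**Theorem 1.** For a set $\Sigma$ of statements the following are equivalent.

1. $\Sigma$ is closed under the factorization rule.
2. $\Sigma$ is the independence relation of an unconstrained belief function on countable frames.
3. $\Sigma$ is the independence relation of a positive belief function on countable frames whose mass is carried by finite boxes.

Consequently, for positive and for unconstrained belief functions on countable frames, an arbitrary set $\Sigma$ implies $t$ if and only if $t\in\operatorname{cl}(\Sigma)$. This can be decided in time $2^{O(n)}$.

*Proof.* Clearly 3 implies 2, and 2 implies 1 by Lemma 3. Let $\Sigma$ be closed.

A witness $h$ against $t\notin\Sigma$ has $\Delta_th\ne0$ and $h(\emptyset)=0$. A generic linear combination of witnesses therefore gives $h_0\in H(\Sigma)$ with $h_0(\emptyset)=0$ and $\Delta_th_0\ne0$ for every $t\notin\Sigma$. Start with one-point frames and prescribe
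$$P(R_i=\Xi_i\text{ for all }i\in s)=2^{-|s|}e^{\varepsilon h_0(s)}.\tag{7}$$
At $\varepsilon=0$ this is the uniform distribution on $2^n$ outcomes. For small $\varepsilon>0$ it therefore defines a stage.

Apply Lemma 5 infinitely often, cycling through the variables. By property 1, a step for $j$ leaves the joint distribution of the other variables unchanged. So each $P(R_i=\emptyset)$ decreases geometrically from round to round. By property 3, the distributions converge in $\ell^1$.

The limit is a probability distribution on tuples of finite nonempty subsets of the countable unions of the frames. Let $R=\prod_iR_i$. This defines a belief function with
$$Q_s(A)=P(A^{\downarrow i}\subseteq R_i\text{ for all }i\in s).$$

A finite nonempty set $A$ lies within the frames of some stage. Let $A_i$ be the least member of $\mathcal F_i$ containing $A^{\downarrow i}$ at that stage. By property 1, neither $A_i$ nor $G(\mathbf A^s)$ changes later. Hence $Q_s(A)=G(\mathbf A^s)>0$.

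The belief function is thus positive, and it satisfies $\Sigma$ by (5). By (7), every statement outside $\Sigma$ fails at the singleton formed by the initial values. This proves 3.

The claim about implication follows by realizing $\operatorname{cl}(\Sigma)$. There are at most $4^n$ statements, and testing for a witness is a rational linear problem in $2^n$ unknowns. So the closure can be computed in time $2^{O(n)}$. ∎

The factorization rule has no bound on its number of premises. This is necessary. We follow the method of [8, 11], with a different family of examples.

**Theorem 2.** No system of rules with boundedly many premises is sound and complete for positive belief functions on countable frames. In particular, the graphoid axioms are incomplete.

*Proof.* For each $k\ge3$ we construct a set of $6k-1$ statements that is not closed, although all its proper subsets are closed. By Theorem 1, sound rules with fewer premises derive nothing new from this set, although it has a new consequence.

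Partition $2k+2$ variables into *pairs* $\{i,j\},P_1,\dots,P_k$. Consider the cyclic sequence
$$v_0=\emptyset,\qquad v_l=P_1\cdots P_l,\qquad v_{k+l}=P_{l+1}\cdots P_k\qquad(1\le l\le k),$$
in which $v_{2k}=v_0$. Consecutive sets differ by one pair $\{a,b\}$. If $v$ is the smaller set, call $(a,b\mid ijv)$ a *square*, and call $va$ and $vb$ its *sides*. The $4k$ sides are distinct from each other and from the $v_l$.

Let $\Gamma$ consist of the $2k$ squares and the $4k$ statements $(i,j\mid s)$ with $s$ a side. Let $\Sigma$ be $\Gamma$ with one side statement removed.

For $h$ vanishing on sets that omit $i$ or $j$, write $g(s)=h(ijs)$. A side statement says $g(s)=0$. A square with sides $s_l,s_l'$ says
$$g(v_l)+g(v_{l+1})=g(s_l)+g(s_l').\tag{8}$$
The alternating sum of these equations shows that the removed statement has no witness. So $\Sigma$ is not closed.

Let $\Sigma'\subsetneq\Sigma$ and $(p,q\mid r)\notin\Sigma'$. We find a witness in each of three cases.

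*Case 1: $pq$ is not one of the pairs.* Choose $a\in p$ and $b\in q$ that do not form a pair. Then $h(s)=1[a,b\in s]$ is a witness.

*Case 2: $pq=P_l$.* The two squares for this pair have conditioning sets $r_1,r_2$ that differ in at least four variables. So $r$ differs from one of them in at least two variables. We can therefore choose a set $z$ of at most two variables outside $P_l$, not itself a pair, such that $r\cap z\ne r_e\cap z$ whenever $r_e\ne r$. Put
$$h(s)=1[P_l\subseteq s\text{ and }s\cap z=r\cap z].$$
This function vanishes on the four sets of any statement of $\Sigma'$ for the pair $P_l$. Every other pair contains a variable on which $h$ does not depend. So $h$ is a witness.

*Case 3: $pq=\{i,j\}$.* If $r$ is neither a side nor one of the $v_l$, let $g$ be the indicator of $r$. If $r$ is one of the $v_l$, put $g(v_l)=(-1)^l$ for all $l$, and $g=0$ elsewhere.

If $r$ is a side, put $g(r)=1$. Some further statement of $\Gamma$ is missing from $\Sigma'$. If it is a square, put $g=0$ on the other sides and solve the remaining equations (8) successively along the broken cycle. If it is a side statement, choose $g$ on that side so that the alternating sum of the right sides of (8) vanishes, and put $g=0$ on the remaining sides. The cyclic system (8) is then solvable. ∎

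## 6 Finite Frames

On finite frames, Lemma 4 gives an exact simulation of distributions with negative weights.

**Theorem 3.** Let $Y_i$ be finite nonempty sets with real weights $\lambda_i(y)$ of arbitrary sign. For $f:\prod_iY_i\to\mathbb R$ put
$$f_s=\sum_{(y_i)_{i\notin s}}f\prod_{i\notin s}\lambda_i(y_i).$$
Suppose $f_\emptyset=1$ and every $f_s$ is everywhere positive. Then there is a positive belief function on finite frames for which $(p,q\mid r)$ holds exactly when $f_{pqr}f_r=f_{pr}f_{qr}$.

*Proof.* Let $\delta_y$ denote evaluation at $y$, and regard $\lambda_i=\sum_y\lambda_i(y)\delta_y$ as a linear functional on $\mathbb R^{Y_i}$. We maintain finite sets $\Lambda_i$ of functionals such that $(\bigotimes_i\ell_i)f>0$ for all choices $\ell_i\in\Lambda_i$. By hypothesis we may start with $\Lambda_i=\{\delta_y:y\in Y_i\}\cup\{\lambda_i\}$.

Treat the variables $j$ in turn. Let $C$ be the set of functionals that could be added to $\Lambda_j$ without violating this condition. It is an open convex cone containing $\Lambda_j$. Let $X$ consist of the positive multiples of the $\delta_y$.

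For small $\eta>0$, Lemma 4 gives an $X$-system with total $\lambda_j-\eta\sum_y\delta_y$. Add the elements $y\in Y_j$ as new points, with singleton members of mass $\eta\delta_y$. The total is now $\lambda_j$.

Cap the system using a fixed $\delta_{y_0}$. This changes the total by an integer multiple of $\varepsilon\delta_{y_0}$. Subtract that change from the mass of $\{y_0\}$, which affects no other member's commonality. For small $\varepsilon$ we have an $X$-system $(\Xi_j,\mathcal F_j,\mu_j)$ with total $\lambda_j$ and $\Xi_j\in\mathcal F_j$. Add its masses to $\Lambda_j$.

When all variables have been treated, define
$$m\Big(\prod_iB_i\Big)=\Big(\bigotimes_i\mu_i(B_i)\Big)f>0\qquad(B_i\in\mathcal F_i).$$
These masses sum to $f_\emptyset=1$, and $\Xi$ is focal.

Given $A$, the least member of $\mathcal F_i$ containing $A^{\downarrow i}$ has commonality $\kappa_i\delta_{y_i}$ for some $\kappa_i>0$ and $y_i\in Y_i$. Hence
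$$Q_s(A)=f_s(y)\prod_{i\in s}\kappa_i.$$
Every $y$ arises in this way, from $A=\{y\}$. The factors $\kappa_i$ cancel in (1), which proves the theorem. ∎

For distinct variables $a,b,c$, write the statement $(a,c\mid b)$ as a *chain* $a\to b\to c$.

**Lemma 6.** Let $\mathcal T$ be a set of chains, no two of which involve the same three variables. Suppose we are given real $d\times d$ matrices $M_{ab}=M_{ba}^{\mathsf T}$ for all $a\ne b$, with $M_{ac}=M_{ab}M_{bc}$ for every chain in $\mathcal T$. Then some positive belief function on finite frames satisfies $\mathcal T$, and satisfies $(a,b\mid\emptyset)$ exactly when $M_{ab}=0$.

*Proof.* Take every $Y_i$ to be $\{0,\pm\varepsilon e_1,\dots,\pm\varepsilon e_d\}\subset\mathbb R^d$. Give each nonzero point the weight $1/(2\varepsilon^2)$, and give $0$ the weight $1-d/\varepsilon^2$. Then
$$\sum_y\lambda(y)=1,\qquad\sum_y\lambda(y)y=0,\qquad\sum_y\lambda(y)yy^{\mathsf T}=I.$$
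Put $\beta_{ab}=y_a^{\mathsf T}M_{ab}y_b$ and
$$f=1+\sum_{\{a,b\}}\beta_{ab}+\sum_{a\to b\to c\ \in\mathcal T}(\beta_{ab}\beta_{bc}-\beta_{ac}).$$

Each nonconstant summand vanishes when any one of its variables is summed out with the weights $\lambda$. For the middle variable of a chain, this is the equation $M_{ab}M_{bc}=M_{ac}$. So $f_s$ consists of 1 and the summands whose variables all lie in $s$. It is positive for small $\varepsilon$.

In particular, $f_a=1$ and $f_{ab}=1+\beta_{ab}$. For a chain in $\mathcal T$ we get $f_{abc}=(1+\beta_{ab})(1+\beta_{bc})$. Apply Theorem 3. ∎

Studený's *cyclic rule* infers the statements $(a,b_{l+1}\mid b_l)$ from the statements $(a,b_l\mid b_{l+1})$, where $l$ runs through the integers modulo $k$. It is valid for probability distributions, database relations and Spohn's conditional functions [8, 11, 12].

**Corollary.** For every $k\ge3$, the cyclic rule fails for a positive belief function on finite frames. For this belief function there is no real function $E$ on sets of variables such that $\Delta_tE\le0$ for all statements $t$, with equality exactly when $t$ holds.

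*Proof.* Apply Lemma 6 to the premises, with $d=1$ and all matrices equal to 1. If a conclusion held, intersection and decomposition would give $(a,b_l\mid\emptyset)$, which fails.

For any $E$, the sum of $\Delta_tE$ over the premises equals its sum over the conclusions. A function with the stated properties would make the first sum zero and the second negative. ∎

For the last theorem we use the following result of Gurevich and Lewis [1]. Consider finite semigroup presentations with distinguished generators $\sigma$ and $z$, whose relations include $zg=gz=z$ for every generator $g$. No algorithm separates the presentations in which $\sigma=z$ follows from the relations from those having a finite model with $\sigma\ne z$. Word problems are also the source of undecidability in [2, 6]. Here they are encoded by composing conditionals.

**Theorem 4.** Implication is undecidable in every class of belief functions on finite frames that contains all positive ones. For the classes of all, of diverse, and of positive belief functions on finite frames, the valid implications are not recursively enumerable.

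*Proof.* **The encoding.** Given a presentation, take the generators as variables, together with three further variables $a,\alpha,\omega$. To a word $g_1\cdots g_k$ associate the sequence
$$(v_0,\dots,v_L)=(\alpha,g_1,\omega,\ \alpha,g_2,\omega,\ \dots,\ \alpha,g_k,\omega).$$
For each defining relation introduce two new variables $x,y$. For each of its two words, put $x_1=x$ and $x_L=y$, and introduce new variables $x_2,\dots,x_{L-1}$ used for that word only. Impose the chains
$$\begin{aligned}
&v_{l-1}\to x_l\to v_l&&(1\le l\le L),\\
&x_l\to v_l\to x_{l+1}&&(1\le l<L),\\
&x_1\to x_l\to x_{l+1}&&(2\le l<L).
\end{aligned}\tag{9}$$
Also impose $a\to\alpha\to\sigma$ and $a\to\sigma\to\omega$.

Let $\Sigma$ consist of these chains and $(z,\omega\mid\emptyset)$. Let $t=(a,\omega\mid\emptyset)$. The three kinds of chain in (9) contain one, two and three of the variables $x_l$, respectively. Within each kind, the three variables determine the middle one. So no two distinct chains involve the same three variables.

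**If $\sigma=z$ follows, then $\Sigma$ implies $t$ for all belief functions on finite frames.** Consider formal real linear combinations of nonempty binary relations. Extend composition of relations bilinearly, identifying the empty relation with zero. This composition is associative.

For $b\ne c$, let $K_{bc}$ be the combination of relations in $\Xi_b\times\Xi_c$ whose commonality function is $Q_{bc}/Q_b$. It exists by Möbius inversion and is an unnormalized anticonditional in the sense of [4]. A chain $b\to c\to e$ gives
$$Q_{bce}/Q_b=(Q_{bc}/Q_b)(Q_{ce}/Q_c).$$
Project both sides onto $\{b,e\}$. On the left, the factor $1/Q_b$ passes through the projection, as in Lemma 1. On the right, multiplying commonalities intersects the cylinders over two relations, and projecting that intersection composes the relations. Hence $K_{be}=K_{bc}K_{ce}$.

Using the three lines of (9) in order, we obtain
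$$K_{v_0v_1}K_{v_1v_2}\cdots K_{v_{L-1}v_L}=K_{\alpha x}K_{xy}K_{y\omega}.$$
The right side is the same for both words of a defining relation. So the elements $K_{\alpha g}K_{g\omega}$ satisfy all defining relations under the associative product $U*U'=UK_{\omega\alpha}U'$. They therefore satisfy $\sigma=z$, and
$$K_{a\omega}=K_{a\alpha}K_{\alpha\sigma}K_{\sigma\omega}=K_{a\alpha}K_{\alpha z}K_{z\omega}.$$

By $(z,\omega\mid\emptyset)$, the commonality function of $K_{z\omega}$ is $1[Q_z>0]\,Q_\omega$. Thus $K_{z\omega}$ has the form
$$\sum_{B,B'}\eta(B)\,m^{\downarrow\omega}(B')\,[B\times B'],$$
where $m^{\downarrow\omega}$ is the projected mass function. Composition on the left preserves this form. Hence $Q_{a\omega}$ is $Q_\omega$ times a function of $A^{\downarrow a}$, and $t$ holds by Lemma 1.

**A finite model with $\sigma\ne z$ gives a positive counterexample.** We may assume that the model is generated by the generators, so that $z$ is its zero. Adjoin an identity and take the vector space whose basis is the nonzero elements. Right multiplication gives a matrix representation $\rho$ with $\rho(z)=0$ and $\rho(\sigma)\ne0$. Put
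$$M_{\alpha g}=M_{\omega\alpha}=M_{a\alpha}=M_{a\sigma}=I,\qquad M_{g\omega}=\rho(g),\qquad M_{a\omega}=\rho(\sigma).$$
For each word occurring in a defining relation, put
$$M_{v_{l-1}x_l}=M_{v_{l-1}v_l},\qquad M_{x_lv_l}=I,\qquad M_{x_lx_{l+1}}=M_{v_lv_{l+1}},$$
$$M_{x_1x_l}=M_{v_1v_2}\cdots M_{v_{l-1}v_l}\qquad(l\ge2).$$

The two words of a relation make consistent assignments. The shared matrices are $M_{\alpha x}=M_{y\omega}=I$, possibly $M_{xg}=I$ and $M_{gy}=\rho(g)$, and $M_{xy}$, which is the common value of $\rho$ on the two words. No pair has been assigned in both orders. Define the reversed matrices by transposition, and set all remaining matrices to zero.

Every chain now satisfies its matrix equation. Lemma 6 gives a positive belief function satisfying $\Sigma$ but not $t$. An algorithm for implication in the given class would therefore separate the two sets of Gurevich and Lewis.

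Finally, fix the frame sizes. For each of the three named classes, the existence of a counterexample is then a sentence about the real field, and so is decidable. Hence the invalid implications are recursively enumerable, and the valid ones are not. ∎

## 7 Discussion

Kłopotek [4] was concerned with the gap between factorization and qualitative reasoning about relevance. Theorem 1 closes this gap for positive and for unconstrained belief functions on countable frames: reasoning by factorization yields every valid law. The counterexamples to all other laws are proper belief functions, although the intermediate conditionals may have negative masses.

The contrast with Theorem 4 has a simple source. Its proof uses associativity of the composition of conditionals, which amounts to interchanging finite signed sums. Nothing justifies this interchange on infinite frames. The two theorems together show that some closed relation has no positive realization on finite frames.

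The Corollary shows that the difference between DST and probability theory is already present on finite frames with four variables. In probability theory, conditional mutual information is nonnegative and vanishes exactly at independence. No entropy for belief functions can have both properties, whatever its formula. This limits the search for such an entropy (see, for example, [3]) and the transfer of information-theoretic proofs to DST.

It was asked in [4] whether adding the whole frame as a focal set can make a belief function positive without destroying its independences. That alone does not work, as noted there. Theorem 3 with all weights equal to 1 shows that, on enlarged finite frames, every strictly positive probability distribution has a positive counterpart with exactly the same independence relation.

One case is not settled here. We do not characterize the independence relations of belief functions on countable frames whose commonality functions have arbitrary zeros. By the example in Section 3, these relations need not be closed, even under diversity.

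## 8 Conclusions

1. On countable frames, the independence relations of positive belief functions are exactly the relations closed under the factorization rule. The same holds for unconstrained belief functions, which include strictly positive probability distributions.
2. Implication in these classes is decidable in time $2^{O(n)}$, but has no axiomatization with boundedly many premises.
3. On finite frames, implication has no effective complete axiomatization for positive, diverse or arbitrary belief functions.
4. Proper belief functions reproduce the independences of all distributions with signed weights and positive marginal densities.
5. The cyclic rule fails in DST, and no strongly subadditive entropy characterizes its conditional independence.
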